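\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}

\title{\textbf{Strong Convergence of p-Laplacian Regularized Framelet GCNs:
Exactness, Stalling and Random Relaxation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the message passing iteration that computes the implicit layer of the
p-Laplacian regularized framelet network (pL-UFG). Shi, Shao, Guo, Zhao and Gao showed
that one step does not increase the objective if the fidelity parameter $\mu$ is large
enough, where the required size depends on the step. For $1<p<2$ we prove that the
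iterates themselves converge, for every fixed $\mu>0$, every graph and every input,
although the edge weights may be unbounded. If the normalized node features are affinely
independent, the iteration started at the input converges linearly to the minimizer.
Without such a condition the limit can be wrong. For every $p\in(1,2)$ and every $\mu>0$
we give an example on at most six nodes, and for $p<3/2$ an open set of scalar inputs
fails. For $p>2$ we determine the size of $\mu$ that guarantees convergence up to a factor
of five. Finally, for $1<p<2$, one random relaxation factor per node and step yields almost
sure convergence to the minimizer for every input.
\end{abstract}

\section{Introduction}

Many graph neural networks (GNNs) propagate features by running an optimization algorithm
on an energy that balances smoothness against fidelity to the input \cite{yang}. Replacing
the Dirichlet energy by a $p$-Dirichlet energy lets the network adapt to both homophilic
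and heterophilic graphs. Fu, Zhao and Bian \cite{fu} built a network on this idea, using an
iteration that goes back to Zhou and Sch\"olkopf \cite{zhou}. Shao et al.\ \cite{shao}
generalized the regularizer and combined it with graph framelets, obtaining pL-UFG.

The convergence theorem for this model is due to Shi et al.\ \cite[Theorem~1]{shi} and
extends \cite[Theorem~2]{fu}. It says that at each step there is a value of $\mu$ for which
the objective does not increase, and its proof takes $\mu$ large. In applications $\mu$ is
fixed, and the best accuracy on \texttt{Cora} in the study of $\mu$ in \cite{shi} occurs at
the smallest value tested. Moreover, a decreasing objective shows neither that the features
converge nor that their limit solves the optimization problem. The difficulty for $p<2$ is
that the weight of an edge blows up when its endpoints approach each other, so that the
step sizes at these nodes vanish. Our contributions are the following.

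\begin{itemize}
\item For $1\le p\le2$ the objective decreases for every $\mu>0$
(Theorem~\ref{thm:descent}). For $1<p<2$ the whole sequence of iterates converges, with no
condition on $\mu$, the graph, the input or the initial value (Theorem~\ref{thm:strong}).

\item For $1<p<2$ and affinely independent normalized features, the iteration started at
the input reaches the minimizer in the limit, with an explicit asymptotic linear rate
(Theorem~\ref{thm:exact}).

\item For every $p\in(1,2)$ and $\mu>0$, the iteration started at the input can be well
defined forever and still converge to a point that is not the minimizer. For $p<3/2$ this
is stable under perturbation of a scalar input (Theorem~\ref{thm:stall}). Thus the iteration
is not in general a solver for the implicit layer, which is its role in \cite{fu,shao,shi}.

\item For $p>2$ we give an explicit threshold on $\mu$ for global linear convergence, and
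show that it is optimal within a factor of five (Theorem~\ref{thm:large}).

\item For $1<p<2$ we propose a randomly relaxed iteration that converges almost surely to
the exact minimizer for every input and every $\mu>0$, and linearly for almost every input
(Theorem~\ref{thm:random}).
\end{itemize}

Section~\ref{sec:prelim} introduces the model and the related work.
Section~\ref{sec:theory} proves the results in the order above.
Section~\ref{sec:limit} lists what remains open, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Table~\ref{tab:notation} collects the notation defined in this section.

\begin{table}[ht]
\centering
\caption{Main notation}\label{tab:notation}
\begin{tabular}{cl}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\mathbf Y$, $\mathbf F^{(k)}$ & Input and $k$-th iterate of the implicit layer\\
$y_i$, $u_i^{(k)}$ & Their $i$-th rows divided by $\sqrt{d_i}$\\
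$r_{ij}$, $\xi_i$ & Edge length $\|u_i-u_j\|$ and norm of the node gradient\\
$\cL$, $u^*$, $\cL^*$ & Objective, minimizer and minimum value\\
$M_{ij}$, $m_i$, $g_i$ & Edge weight, node weight and partial gradient of $\cL$\\
$\beta(u)$ & Smallest residual coefficient, $\min_i 2\mu d_i/m_i$\\
$\gamma$ & The exponent $2-p$\\ \hline
\end{tabular}
\end{table}

\paragraph{Graph and Objective.}
Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ without loops or isolated nodes.
Its edge set is $\mathcal E$, its edge weights are $w_{ij}>0$, and its degrees are
$d_i=\sum_{j\sim i}w_{ij}$. Let $\mathbf D=\mathrm{diag}(d_i)$. Sums over $e=\{i,j\}$ count
each edge once. The input $\mathbf Y\in\R^{N\times c}$ is the output of a framelet
convolution in pL-UFG, and is an arbitrary matrix here. We work with
$u=\mathbf D^{-1/2}\mathbf F$ and $y=\mathbf D^{-1/2}\mathbf Y$, and write
$\|u\|_D^2=\sum_i d_i\|u_i\|^2=\|\mathbf F\|_F^2$. The implicit layer of \cite{shao} is
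defined by minimizing
\begin{equation}\label{eq:obj}
\cL(u)=\Phi(r)+\mu\|u-y\|_D^2,\qquad
\Phi(r)=\frac12\sum_i\phi(\xi_i),\qquad
\xi_i=\Big(\sum_{j\sim i}w_{ij}^{p/2}r_{ij}^p\Big)^{1/p},
\end{equation}
where $r_{ij}=\|u_i-u_j\|$. We regard $\Phi$ as a function on $[0,\infty)^{\mathcal E}$.
The function $\phi\ge0$ is continuous on $[0,\infty)$, and is $C^2$ with $\phi'>0$ on
$(0,\infty)$. For $p\le2$ we use two conditions:
\begin{itemize}
\item[(A1)] $\phi'(\xi)/\xi$ is non-increasing.
\item[(A2)] $\phi$ is convex and $\phi'(\xi)/\xi^{p-1}$ is bounded near $0$.
\end{itemize}
Condition (A2) is a local form of the standing assumption of \cite{shi}. Condition (A1)
holds for all the choices listed there: $\xi^p$, $\xi^2$, $\xi$,
$\sqrt{\xi^2+\epsilon^2}-\epsilon$ and $\epsilon^2\log(1+\xi^2/\epsilon^2)$. Both hold for
$\xi^q$ with $p\le q\le2$ and for $\sqrt{\xi^2+\epsilon^2}-\epsilon$. The model of
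\cite{fu} is the case $\phi(\xi)=\xi^p$. If $\phi$ is convex, then so is
$\cL-\mu\|\cdot\|_D^2$, and $\cL$ has a unique minimizer $u^*$.

\paragraph{Message Passing.}
An edge is \emph{tied} if $r_{ij}=0$, and $u$ is \emph{tie-free} if no edge is tied. Put
$\eta_i=\phi'(\xi_i)/\xi_i^{p-1}$ and
\begin{gather*}
M_{ij}=\tfrac12(\eta_i+\eta_j)\,w_{ij}^{p/2}r_{ij}^{p-2},\qquad
m_i=\sum_{j\sim i}M_{ij}+2\mu d_i,\\
g_i=\frac{\partial\cL}{\partial u_i}=\sum_{j\sim i}M_{ij}(u_i-u_j)+2\mu d_i(u_i-y_i).
\end{gather*}
Note that $\partial\Phi/\partial r_e=M_er_e$. The pL-UFG iteration is
\[
\mathbf F^{(k+1)}=\boldsymbol\alpha^{(k)}\mathbf D^{-1/2}\mathbf M^{(k)}\mathbf D^{-1/2}
\mathbf F^{(k)}+\boldsymbol\beta^{(k)}\mathbf Y,
\]
with diagonal entries $\alpha_{ii}=d_i/m_i$ and $\beta_{ii}=2\mu d_i/m_i$. Writing $u'$ for
the successor of $u$, it is the case $\tau_i=1$ of
\begin{equation}\label{eq:iter}
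u_i'=u_i-\tau_i\frac{g_i}{m_i}
=(1-\tau_i)u_i+\tau_i\,\frac{\sum_{j\sim i}M_{ij}u_j+2\mu d_iy_i}{m_i},
\qquad \tau_i\in[\tfrac12,1].
\end{equation}
The factors $\tau_i$ may change from step to step. They are needed only in
Section~\ref{sec:random}, and we call the case $\tau_i\equiv1$ the \emph{plain iteration}.
We write $\Delta=u'-u$.

For $p<2$, formula \eqref{eq:iter} is undefined at a tie. If $1<p<2$ and (A2) holds, $\cL$
is nevertheless $C^1$, since $\xi_i^p$ is $C^1$ and the gradient of $\phi(\xi_i)$ is
$O(\phi'(\xi_i))$, which vanishes as $\xi_i\to0$. The formula for $g_i$ then holds with the
tied edges omitted. We complete the iteration as follows.

\begin{defn}[Tie Rule]\label{def:tie}
Let $1<p<2$ and assume (A2). If $u$ has a tie, choose a node $i$ with the largest $\|g_i\|$
and obtain $u'$ by minimizing $\cL$ over $u_i$, the other rows being fixed.
\end{defn}

In \cite{fu} the weight of a tied edge is instead set to zero. On a tie-free orbit the
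convention is irrelevant, and all our counterexamples for $p<2$ are tie-free.

Let $\mathcal H$ be the convex hull of $y_1,\dots,y_N$. The set $\mathcal H^N$ contains the
standard initial value $u^{(0)}=y$, and it is invariant. Indeed, \eqref{eq:iter} takes
convex combinations. For the tie rule, projecting $u_i$ onto $\mathcal H$ does not increase
its distance to any point of $\mathcal H$, so the unique minimizing row lies in $\mathcal H$.

\paragraph{Related Iterations.}
The plain iteration is iteratively reweighted least squares (IRLS) in which each linear
system is replaced by one Jacobi sweep. Quadratic majorization is the classical tool for
IRLS, and (A1) is its usual hypothesis \cite{chan,diening}. Diagonal majorization of a
Laplacian is used in \cite{tuck}, and IRLS descent for GNN layers in \cite{yang}.
Lemma~\ref{lem:major} and Theorem~\ref{thm:descent} adapt these ideas to \eqref{eq:obj}.
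The convergence theorems of \cite{chan,diening} and the recent one of Storn \cite{storn}
regularize the weights and solve a full linear system at each step. Amir, Nazarov and Peres
\cite{amir} and Gan, Peres and Zuo \cite{gan} obtain sharp rates for a different local
scheme, in which a node minimizes its scalar $\ell^p$ energy exactly.

Unregularized weights occur in Weiszfeld's algorithm, where one point moves among fixed
anchors. Kuhn \cite{kuhn} showed that non-optimal anchors repel the iterates, and special
steps at the anchors are used in \cite{vardi,lai}. The end of the proof of
Lemma~\ref{lem:limit} is a repulsion argument of Kuhn's type, and Definition~\ref{def:tie}
is in the spirit of those special steps. In our setting both ends of an edge move, and
repulsion can fail. Finally, Saito, Mandic and Suzuki \cite[Theorem~10]{saito} state
convergence for all $p$ of a closely related Jacobi iteration, arguing from the maximum
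principle and Schauder's theorem. That argument gives only a fixed point; see
Remark~\ref{rem:saito}.

\section{Theoretical Analysis of the Implicit Layer}\label{sec:theory}

We begin with the inequality that underlies the case $p\le2$.

\begin{lem}[Majorization]\label{lem:major}
Let $1\le p\le2$ and assume (A1). For $r\in(0,\infty)^{\mathcal E}$ and
$r'\in[0,\infty)^{\mathcal E}$,
\[
\mathcal R(r,r'):=\Phi(r)+\frac12\sum_eM_e(r)\,(r_e'^2-r_e^2)-\Phi(r')\ \ge\ 0 .
\]
\end{lem}

\begin{proof}
Fix $i$. The numbers $\pi_j=w_{ij}^{p/2}r_{ij}^p/\xi_i^p$ sum to one. With
$t_j=r'_{ij}/r_{ij}$, Jensen's inequality gives
$(\xi_i'/\xi_i)^2=(\sum_j\pi_jt_j^p)^{2/p}\le\sum_j\pi_jt_j^2$. By (A1), $t\mapsto\phi(\sqrt t)$
is concave. Hence
\[
\phi(\xi_i')-\phi(\xi_i)\le\frac{\phi'(\xi_i)}{2\xi_i}(\xi_i'^2-\xi_i^2)
\le\frac{\eta_i}{2}\sum_{j\sim i}w_{ij}^{p/2}r_{ij}^{p-2}(r_{ij}'^2-r_{ij}^2).
\]
Sum over $i$ and divide by two.
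\end{proof}

\subsection{Convergence Analysis for Every $\mu$}

\begin{thm}[Descent]\label{thm:descent}
Let $1\le p\le2$ and $\mu>0$, and assume (A1). Every step \eqref{eq:iter} from a tie-free
$u$ satisfies
\begin{equation}\label{eq:descent}
\cL(u)-\cL(u')\ \ge\ \mu\|\Delta\|_D^2+\frac12\sum_eM_e\|\Delta_i+\Delta_j\|^2+\mathcal R(r,r').
\end{equation}
If $\phi$ is convex and $\tau=\min_i\tau_i$, then also
\begin{equation}\label{eq:contract}
\cL(u')-\cL^*\le\big(1-\tau^2\beta(u)^2\big)\big(\cL(u)-\cL^*\big).
\end{equation}
\end{thm}

\begin{proof}
Expanding the squares in the definition of $\mathcal R$ gives
\[
\cL(u')-\cL(u)=\langle g,\Delta\rangle+\frac12\sum_eM_e\|\Delta_i-\Delta_j\|^2
+\mu\|\Delta\|_D^2-\mathcal R(r,r').
\]
Since $g_i=-m_i\Delta_i/\tau_i$ and $\tau_i\le1$,
\begin{equation}\label{eq:inner}
\langle g,\Delta\rangle\le-\sum_eM_e\big(\|\Delta_i\|^2+\|\Delta_j\|^2\big)-2\mu\|\Delta\|_D^2 .
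\end{equation}
The parallelogram law yields \eqref{eq:descent}. If $\phi$ is convex, then
$\cL(u+v)\ge\cL(u)+\langle g,v\rangle+\mu\|v\|_D^2$. Minimizing over $v$ gives
$\cL(u)-\cL^*\le\sum_i\|g_i\|^2/(4\mu d_i)$. Therefore
\begin{equation}\label{eq:PL}
\mu\|\Delta\|_D^2=\sum_i\tau_i^2\beta_{ii}^2\frac{\|g_i\|^2}{4\mu d_i}
\ge\tau^2\beta(u)^2\big(\cL(u)-\cL^*\big),
\end{equation}
which proves \eqref{eq:contract}.
\end{proof}

For $p=2$, conditions (A1) and (A2) make the weights bounded and continuous at ties. So
\eqref{eq:contract} holds everywhere and gives global linear convergence. For $p<2$ the same
inequality settles the regime of large $\mu$, with one explicit value for all steps.

\begin{cor}[Large $\mu$]\label{cor:mu}
Let $1\le p<2$, assume (A1) and (A2), and let $y$ be tie-free. If
\[
\mu\,\min_{\{i,j\}\in\mathcal E}\frac{d_id_j}{d_i+d_j}\|y_i-y_j\|^2>\Phi(r(y)),
\]
then the orbit of $u^{(0)}=y$ is tie-free and converges linearly to $u^*$.
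\end{cor}

\begin{proof}
If $u_i=u_j$ on an edge, then
$\cL(u)\ge\mu\frac{d_id_j}{d_i+d_j}\|y_i-y_j\|^2>\cL(y)$. So the compact set
$\{\cL\le\cL(y)\}$ is tie-free, and $\beta$ has a positive lower bound on it. Apply
\eqref{eq:contract} and $\mu\|u-u^*\|_D^2\le\cL(u)-\cL^*$.
\end{proof}

For general $\mu$ the weights can diverge, and square summability of the steps is not
enough for convergence. The next lemma shows that a node with a non-negligible gradient pays
for its movement linearly, however large its weight is.

\begin{lem}[Cost of Movement]\label{lem:cost}
Let $1<p<2$ and assume (A1) and (A2). For every sublevel set $\mathcal K$ of $\cL$ and every
$\varepsilon>0$ there is $\kappa>0$ such that each step \eqref{eq:iter} from a tie-free
$u\in\mathcal K$ satisfies
\[
\|g_i(u)\|\ge\varepsilon\quad\Longrightarrow\quad\cL(u)-\cL(u')\ge\kappa\|\Delta_i\|.
\]
\end{lem}

\begin{proof}
Both $u$ and $u'$ lie in the compact set $\mathcal K$, on which $r_e\le\bar r$ and
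$\|g_j\|\le G$ for some constants $\bar r$ and $G$. By (A2) there is $\Gamma$ such that
\begin{equation}\label{eq:Gamma}
M_e(r)\le\Gamma r_e^{-\gamma}\qquad\text{for all }r\in[0,\bar r]^{\mathcal E}\text{ with }r_e>0 .
\end{equation}
Let $e=\{i,j\}$ have the largest weight $M_e$ among the edges at $i$, and put
$\omega=\max(\|\Delta_i\|,\|\Delta_j\|)$. Let $\tilde r$ agree with $r'$, except that
$\tilde r_e=r_e$. Since $\mathcal R(r,\tilde r)\ge0$,
\[
\mathcal R(r,r')\ge\tfrac12M_e(r_e'^2-r_e^2)-\big(\Phi(r')-\Phi(\tilde r)\big).
\]
We have $r_e'^2-r_e^2\ge\|\Delta_i-\Delta_j\|^2-4r_e\omega$ and $|r_e'-r_e|\le2\omega$. By
\eqref{eq:Gamma}, $\partial\Phi/\partial r_e=M_er_e\le\Gamma r_e^{p-1}$, so
$\Phi(r')-\Phi(\tilde r)\le2\omega\Gamma(r_e+2\omega)^{p-1}$. Substituting in
\eqref{eq:descent} and using the parallelogram law, we obtain
\begin{equation}\label{eq:edge}
\cL(u)-\cL(u')\ge\omega\big[M_e\omega-4\Gamma(r_e+2\omega)^{p-1}\big].
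\end{equation}

Suppose that $m_i\ge\bar m$, where $\bar m\ge4\mu\max_ld_l$ is to be chosen. Then
\begin{equation}\label{eq:heavy}
M_e\ge\frac{m_i}{2N},\qquad r_e\le\Big(\frac{2N\Gamma}{m_i}\Big)^{1/\gamma}.
\end{equation}
Since $\|\Delta_i\|\ge\varepsilon/(2m_i)$, we get $M_e\omega\ge\varepsilon/(4N)$. Since
$m_i,m_j\ge M_e$, we get $\omega\le G/M_e\le2NG/\bar m$. Thus $r_e+2\omega$ is uniformly
small when $\bar m$ is large. Fix $\bar m$ so that the bracket in \eqref{eq:edge} is at least
$\varepsilon/(8N)$. This proves the claim when $m_i\ge\bar m$. If $m_i<\bar m$, then
$\|\Delta_i\|\ge\varepsilon/(2\bar m)$, and the term $\mu d_i\|\Delta_i\|^2$ in
\eqref{eq:descent} suffices.
\end{proof}

\begin{thm}[Strong Convergence]\label{thm:strong}
Let $1<p<2$ and assume (A1) and (A2). For every graph, every $\mu>0$, every $y$ and
$u^{(0)}$, and every choice of the factors $\tau_i^{(k)}\in[\frac12,1]$, the sequence
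$u^{(k)}$ converges to a limit $\bar u$. If $\bar u\ne u^*$, then only finitely many iterates
have ties, and
\begin{equation}\label{eq:summable}
\sum_k1/m_i^{(k)}<\infty\qquad\text{for every }i\text{ with }g_i(\bar u)\ne0,
\end{equation}
the sum being over the tie-free iterates.
\end{thm}

\begin{proof}
Every step decreases $\cL$ by at least $\mu\|\Delta\|_D^2$. This follows from
Theorem~\ref{thm:descent}, or from strong convexity for the tie rule. So the iterates are
bounded, $\cL(u^{(k)})$ decreases to a value $\cL_\infty$, and $\Delta^{(k)}\to0$.

Suppose that the tie rule is used infinitely often. Take a subsequence of these steps along
which the same node $i$ is chosen and $u^{(k)}\to v$. Then $u^{(k+1)}\to v$ and
$g_i(u^{(k+1)})=0$, so $g_i(v)=0$. As $i$ had the largest gradient, $g(v)=0$. Hence
$\cL_\infty=\cL^*$, and $u^{(k)}\to u^*$.

We may now assume that all iterates are tie-free. Let $B(v)=\{i:g_i(v)\ne0\}$. Choose a
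limit point $\bar u$ for which $B=B(\bar u)$ has the largest cardinality. Let $U$ be a
closed ball about $\bar u$ whose radius $\varrho$ is so small that, for some
$\varepsilon>0$, we have $\|g_i\|\ge\varepsilon$ on $U$ for all $i\in B$. By maximality,
every limit point $v\in U$ has $B(v)=B$. Consequently
\begin{equation}\label{eq:free}
g_j(u^{(k)})\to0\quad\text{for }j\notin B,\text{ along the indices }k\text{ with }u^{(k)}\in U .
\end{equation}
There is also $\varepsilon'>0$ such that, for $v\in U$,
\begin{equation}\label{eq:pin}
\|v_i-\bar u_i\|\le\varepsilon'\ \ (i\in B),\quad\|g_j(v)\|\le\varepsilon'\ \ (j\notin B)
\quad\Longrightarrow\quad\|v-\bar u\|_D\le\varrho/2 .
\end{equation}
Otherwise compactness would give $v\ne\bar u$ with
$\langle g(v)-g(\bar u),v-\bar u\rangle=0$, contradicting strong convexity.

Let $\kappa$ be given by Lemma~\ref{lem:cost}. Choose $k_0$ with $u^{(k_0)}\in U$ and
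$\|u_i^{(k_0)}-\bar u_i\|\le\varepsilon'/2$ for all $i$. Take it so large that
$\cL(u^{(k_0)})-\cL_\infty\le\kappa\varepsilon'/2$ and that, from $k_0$ on, all steps have
norm at most $\varrho/2$ and the gradients in \eqref{eq:free} have norm at most
$\varepsilon'$. If $u^{(k_0)},\dots,u^{(k)}\in U$, Lemma~\ref{lem:cost} gives
\[
\sum_{l=k_0}^{k}\|\Delta_i^{(l)}\|\le\varepsilon'/2\qquad(i\in B).
\]
So \eqref{eq:pin} applies to $u^{(k)}$, and $u^{(k+1)}\in U$. By induction the sequence stays
in $U$. Since $\varrho$ can be arbitrarily small, $u^{(k)}\to\bar u$. The last display and
$\|\Delta_i^{(l)}\|\ge\varepsilon/(2m_i^{(l)})$ give \eqref{eq:summable}.
\end{proof}

\subsection{Exactness of the Limit}

We next ask when $\bar u=u^*$. Partition the nodes into \emph{clusters}, two nodes being in
the same cluster if they have the same value in $\bar u$. The way in which the iterates
approach $\bar u$ forces a linear relation among the gradients in each cluster.

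\begin{lem}[Structure of the Limit]\label{lem:limit}
In the setting of Theorem~\ref{thm:strong}, put $\bar g=g(\bar u)$. Each cluster either is a
single node $j$ with $\bar g_j=0$, or contains distinct nodes $j,j'$ with
$\bar g_j=\theta\bar g_{j'}$ for some $\theta>0$.
\end{lem}

\begin{proof}
This is clear if $\bar g$ vanishes on the cluster. So let the cluster contain a node $i$
with $\bar g_i\ne0$. By \eqref{eq:summable},
$Z_i^{(k)}=\sum_{l\ge k}\tau_i^{(l)}/m_i^{(l)}$ is finite for large $k$, and summing
\eqref{eq:iter} gives
\begin{equation}\label{eq:direction}
u_i^{(k)}-\bar u_i=Z_i^{(k)}\big(\bar g_i+o(1)\big).
\end{equation}
Let $j_k$ be a neighbor of $i$ that maximizes $M_{ij}^{(k)}$. Since $m_i^{(k)}\to\infty$ and
$\gamma<1$, \eqref{eq:heavy} implies
\begin{equation}\label{eq:close}
r^{(k)}_{ij_k}=o\big(1/m_i^{(k)}\big)=o\big(Z_i^{(k)}\big).
\end{equation}
Call $j$ a \emph{partner} of $i$ if $j=j_k$ for infinitely many $k$. A partner $j$ lies in
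the cluster of $i$, and $u_j^{(k)}-\bar u_j=Z_i^{(k)}(\bar g_i+o(1))$ along those $k$. If
$\bar g_j\ne0$, comparison with \eqref{eq:direction} for $j$ shows that $\bar g_j$ is a
positive multiple of $\bar g_i$, and we are done. We are also done if two partners have zero
gradient.

In the remaining case $j_k=j$ for all large $k$, and $\bar g_j=0$. Then
$\|\Delta_j^{(k)}\|\le\|g_j^{(k)}\|/M_{ij}^{(k)}=o(1/m_i^{(k)})$, whereas
$\|\Delta_i^{(k)}\|\ge\|\bar g_i\|/(4m_i^{(k)})$ for large $k$. By \eqref{eq:close},
\[
r_{ij}^{(k+1)}\ge\|\Delta_i^{(k)}\|-\|\Delta_j^{(k)}\|-r_{ij}^{(k)}>r_{ij}^{(k)}
\]
for all large $k$. This contradicts $r_{ij}^{(k)}\to0$.
\end{proof}

\begin{thm}[Linear Convergence to the Minimizer]\label{thm:exact}
Let $1<p<2$ and assume (A1) and (A2). Suppose that $y_1,\dots,y_N$ are affinely independent.
Then for every $\mu>0$ and every $u^{(0)}\in\mathcal H^N$, in particular for
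$\mathbf F^{(0)}=\mathbf Y$, the plain iteration converges to $u^*$. The point $u^*$ is
tie-free, and
\[
\limsup_{k\to\infty}\|u^{(k)}-u^*\|_D^{1/k}\le1-\beta(u^*)<1 .
\]
\end{thm}

\begin{proof}
Let the limit $\bar u$ have $n$ clusters, with values $z_1,\dots,z_n\in\mathcal H$. Write
$z_q=\sum_lP_{ql}y_l$, where the $n\times N$ matrix $\mathbf P$ has nonnegative entries and
unit row sums. The formula for the gradient has the form
$\bar g_i=\sum_qA_{iq}z_q-2\mu d_iy_i$ with $\sum_qA_{iq}=2\mu d_i$. Thus
\[
\bar g=(\mathbf{AP}-2\mu\mathbf D)\,y,
\]
and the matrix in parentheses has zero row sums.

Let $\mathbf 1_j$ denote a coordinate vector. For the $q$-th cluster, Lemma~\ref{lem:limit}
provides a row vector $\boldsymbol\sigma_q$, equal to $\mathbf 1_j^\top$ or to
$(\mathbf 1_j-\theta\mathbf 1_{j'})^\top$, that is supported in the cluster and satisfies
$\boldsymbol\sigma_q\bar g=0$. The matrix $\boldsymbol\Sigma$ with these rows has rank $n$.
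Affine independence turns $\boldsymbol\Sigma\bar g=0$ into
\[
(\boldsymbol\Sigma\mathbf A)\,\mathbf P=2\mu\boldsymbol\Sigma\mathbf D .
\]
The right side has rank $n$, so the $n\times n$ matrix $\boldsymbol\Sigma\mathbf A$ is
invertible. Suppose that $\boldsymbol\sigma_q=(\mathbf 1_j-\theta\mathbf 1_{j'})^\top$ for
some $q$, and put $v=(\boldsymbol\Sigma\mathbf A)^{-1}\mathbf 1_q\ne0$. Columns $j$ and $j'$
of $\mathbf P$ are then $2\mu d_jv$ and $-2\mu\theta d_{j'}v$. They cannot both be
nonnegative. Hence every cluster is a single node with zero gradient. So $\bar u=u^*$, and
$u^*$ is tie-free.

Near $u^*$ the iteration map is $C^1$. As $g(u^*)=0$, its derivative at $u^*$ is
$I-m^{-1}H$, where $H$ is the Hessian of $\cL$ and $m$ multiplies row $i$ by $m_i$. Put
$\|v\|_m^2=\sum_im_i\|v_i\|^2$. Convexity and Lemma~\ref{lem:major} give
\[
2\mu\|v\|_D^2\le\langle v,Hv\rangle\le\sum_eM_e\|v_i-v_j\|^2+2\mu\|v\|_D^2
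\le2\|v\|_m^2-2\mu\|v\|_D^2 .
\]
Also $2\mu\|v\|_D^2\ge\beta(u^*)\|v\|_m^2$. The derivative is self-adjoint for
$\|\cdot\|_m$, so its norm is at most $1-\beta(u^*)$. This gives the rate.
\end{proof}

\begin{rem}
The hypothesis holds whenever $\mathbf Y$ has rank $N$, and for almost every $\mathbf Y$
when $c\ge N-1$. It involves neither $\mu$ nor the scale of the features.
\end{rem}

\subsection{Stalling at a Non-Optimal Point}

The independence hypothesis cannot simply be removed. Two adjacent nodes that must exchange
their order on the way to $u^*$ may slow each other down so much that they never do.

\begin{thm}[Stalling]\label{thm:stall}
Let $\phi(\xi)=\xi^p$, $c=1$ and $\mu>0$. Call $y$ \emph{bad} if the plain iteration started
at $u^{(0)}=y$ is tie-free at every step and converges to a point other than $u^*$.
\begin{itemize}
\item[(a)] For $1<p<3/2$, there is an unweighted tree with five nodes for which the bad
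inputs contain a nonempty open subset of $\R^5$.
\item[(b)] For $3/2\le p<2$, there is a connected unweighted graph with six nodes that has a
bad input.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:strong} it suffices to find tie-free orbits along which $g$ is eventually
bounded away from zero. Put $\lambda=2\mu$ and $\psi(t)=p\,\mathrm{sgn}(t)|t|^{p-1}$. Both
graphs contain an edge $\{1,2\}$, for which we set
\[
\delta=u_1-u_2,\qquad z=\tfrac12(u_1+u_2),\qquad s=1/M_{12}=|\delta|^\gamma/p .
\]
For $i=1,2$, let $f_i$ and $a_i$ be $g_i$ and $m_i$ without the contribution of this edge.
Then $g_1+g_2=f_1+f_2$, and
\[
u_1'=u_1-\frac{\delta+sf_1}{1+sa_1},\qquad u_2'=u_2-\frac{-\delta+sf_2}{1+sa_2}.
\]
As $\delta\to0$ with $f_i,a_i$ bounded, we have $\delta=o(s)$ and
\begin{equation}\label{eq:pair}
\delta'=-\delta+s(f_2-f_1)+O(s^2),\qquad z'=z-\tfrac s2(f_1+f_2)+O(s^2).
\end{equation}
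So the update extends continuously to $\delta=0$, where it leaves nodes $1$ and $2$ in place.
We use this \emph{frozen extension} only as a tool for studying nearby tie-free orbits.
Equation \eqref{eq:pair} has the following consequence.
\begin{itemize}
\item[$(\ast)$] If $f_2>f_1$ at a state with $\delta=0$, then $\delta'>0$ for all nearby
inputs and all nearby states with $\delta>0$.
\end{itemize}

\medskip\noindent\emph{Part (a): the graph.}
Attach a leaf $3$ to node $1$ and leaves $4,5$ to node $2$, so that $d_1=2$ and $d_2=3$. For a
leaf $l$, let $X_l(z)$ be the solution $X$ of $\lambda(X-y_l)=\psi(z-X)$. This is the
equilibrium of the leaf when its parent is at $z$. The function $X_l$ is strictly increasing,
and so is $z-X_l(z)$. Let $h(z)$ be the value of $f_2-f_1$ at $u_1=u_2=z$, $u_l=X_l(z)$. Up to
an additive constant depending on $y$,
\[
h(z)=\lambda\big(z-X_3(z)+X_4(z)+X_5(z)\big).
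\]
Thus $h$ is strictly increasing and $3\lambda$-Lipschitz. All these functions are continuous
in $(z,y)$. Choose $y^\circ$ with $y_1^\circ=y_2^\circ=0$ such that
$X_3(0)=-2^{1/(p-1)}$ and $X_4(0)=X_5(0)=-1$. At
$u^\circ=(0,0,X_3(0),X_4(0),X_5(0))$ we have $f_1=f_2=2p$, so $h(0)=0$.

\medskip\noindent\emph{Part (a): a trapping region.}
Where $h=h(z)>0$, define
\[
\delta_*=\Big(\frac h{2p}\Big)^{1/(p-1)},\qquad s_*=\frac{\delta_*^\gamma}{p},\qquad
E=\max_{l=3,4,5}|u_l-X_l(z)| .
\]
Then $s_*h=2\delta_*$. Since $p<3/2$, we have $\gamma>p-1$, and therefore $s_*=o(h)$ as
$h\to0$. For $\|y-y^\circ\|<\varepsilon$ and a constant $K$, let
\[
U_y=\{u:\ 0<h(z)<\varepsilon,\quad0<\delta<2\delta_*,\quad E<Ks_*\}.
\]
For fixed $K$ these sets shrink to $u^\circ$ as $\varepsilon\to0$. The terms $o(1)$ below
refer to this limit and are uniform. We claim that $U_y$ is invariant for a suitable $K$ and
small $\varepsilon$.

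Let $u\in U_y$ and $v=\delta/\delta_*\in(0,2)$, so that $s=v^\gamma s_*\le2s_*$. By
\eqref{eq:pair}, $z'-z=-s(2p+o(1))$. Hence $0<h(z')<h(z)$, and $h$, $\delta_*$ and $s_*$
change by factors $1-o(1)$. Next, $f_2-f_1=h+O(\delta+E)=h(1+o(1))$, so
\[
\delta'/\delta_*=v^\gamma\big(2-v^{1-\gamma}+o(1)\big).
\]
This is positive because $v^{1-\gamma}<\sqrt2$. It is at most $2\gamma+o(1)$, because
$v^\gamma\le\gamma v+1-\gamma$ and $\gamma>1/2$ give $2v^\gamma-v\le2\gamma$. As $\gamma<1$,
the condition on $\delta$ is preserved.

The update of a leaf $l$ is smooth near $u^\circ$, and it fixes $X_l(z)$ when the parent is
at $z$. At $u^\circ$ its derivative in $u_l$ is $\gamma M/(M+\lambda)\in(0,\gamma)$, where $M$
is the weight of the leaf's edge. Hence
$E'\le\gamma E+O(\delta)+|z'-z|\le\gamma E+Cs_*$ for small $\varepsilon$, with $C$ independent
of $K$. For $K=2C/(1-\gamma)$ we get $E'\le\frac{1+\gamma}2Ks_*$, which preserves the last
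condition. This proves the claim. Fix $\varepsilon$ so small that, in addition, $U_y$ is
tie-free and $g_1+g_2\ge p$ on it.

\medskip\noindent\emph{Part (a): entering the region.}
Obtain $\hat y$ from $y^\circ$ by lowering $y_4=y_5$ slightly. We can arrange that
$\|\hat y-y^\circ\|<\varepsilon$, $0<h(0)<\varepsilon$ and $X_3<X_4<0$, where now
$X_l=X_l(0)$ is computed for $\hat y$. The frozen orbit of $\hat y$ has $u_1=u_2=0$ forever.
With $\nu_l=p|X_l|^{-\gamma}/\lambda$, the ratios $b_l=u_l/X_l$ satisfy
\[
b_l^{(0)}=1+\nu_l,\qquad b_l'=\frac{1+\nu_l}{1+\nu_lb_l^{-\gamma}} .
\]
For $b_l\ge1$ we have $1\le b_l'\le b_l^\gamma$, so $b_l^{(k)}\to1$. In this range $b_l'$ is
non-decreasing in both $b_l$ and $\nu_l$. Since $\nu_4>\nu_3$, we get $b_5=b_4\ge b_3$ at
every step. Therefore
\[
f_2-f_1=2p|X_4b_4|^{p-1}-p|X_3b_3|^{p-1}\ge b_3^{p-1}h(0)>0
\]
along the frozen orbit. Choose a step $n$ at which this orbit has $E<Ks_*$. By continuity
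and $(\ast)$, for every $y$ close enough to $\hat y$ with $y_1>y_2$, the orbit of $y$ is
tie-free up to step $n$ and $u^{(n)}\in U_y$. All such $y$ are bad.

\medskip\noindent\emph{Part (b): the graph.}
Take the path $2,1,\bar1,\bar2$ and two further nodes, each joined to $2$ and $\bar2$. Let
$y_1=-y_{\bar1}=1+t$ and $y_2=-y_{\bar2}=1$, and let $y=0$ at the two further nodes. By
symmetry these two nodes stay at $0$, and $u_{\bar\imath}=-u_i$. So the state is $(u_1,u_2)$.
For $u_1,u_2>0$ we have $f_i=f_i(u_i)$, where
\[
f_1(x)=p(2x)^{p-1}+2\lambda(x-1-t),\qquad f_2(x)=2px^{p-1}+3\lambda(x-1).
\]
These functions are increasing on $[0,\infty)$, and so is
\[
h(x)=f_2(x)-f_1(x)=(2-2^{p-1})px^{p-1}+\lambda(x-1+2t).
\]
For $0\le t<1/2$ it has a unique zero $\zeta=\zeta(t)\in(0,1)$. At $t=0$,
$f_1(\zeta)=p\zeta^{p-1}(3\cdot2^{p-1}-4)$, which is positive for $p\ge3/2$. Fix $t_0>0$ such
that $f_1(\zeta)=f_2(\zeta)>0$ for $t\in[0,t_0]$. Then $g_1+g_2\ge2f_1(\zeta)>0$ whenever
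$u_1,u_2\ge\zeta$.

\medskip\noindent\emph{Part (b): a barrier.}
We claim that
\begin{equation}\label{eq:barrier}
u_1>u_2>\zeta\ \text{ and }\ u_1'\ge u_2'\quad\Longrightarrow\quad u_2'>\zeta .
\end{equation}
The update reads $M_{12}(u_2-u_1')=\ell_1(u_1')$ and $M_{12}(u_1-u_2')=\ell_2(u_2')$, with the
increasing affine functions
\[
\ell_1(x)=p(2u_1)^{-\gamma}(x+u_1)+2\lambda(x-1-t),\qquad
\ell_2(x)=2pu_2^{-\gamma}x+3\lambda(x-1).
\]
On $[0,u_2]$ we have $\ell_2\le f_2$. We also have $\ell_1\ge f_1$ there, because
$\theta^{p-1}\le\sqrt\theta\le(1+\theta)/2$ for $\theta=x/u_1\in[0,1]$. As
$\ell_1(u_2)\ge f_1(u_2)>0$, the first equation forces $u_1'<u_2$. Moreover $u_2'>0$, since it
is an average of $u_1$, $0$ and $1$ with positive coefficients. So $u_2'\in(0,u_2)$, and
\[
h(u_2')\ge\ell_2(u_2')-\ell_1(u_2')\ge\ell_2(u_2')-\ell_1(u_1')=M_{12}(\delta+\delta')>0 .
\]
This proves \eqref{eq:barrier}.

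\medskip\noindent\emph{Part (b): choosing the input.}
Let $A_n$ be the set of $t\in(0,t_0)$ for which $\delta^{(0)},\dots,\delta^{(n)}>0$. By
\eqref{eq:barrier} and continuity, $A_n$ is open, and every $t\in\bigcap_nA_n$ gives a bad
input. For $t$ in the closure of $A_n$, induction with \eqref{eq:barrier} shows that the
iterates of the frozen extension up to step $n$ are continuous at $t$ and satisfy
$u_1\ge u_2>\zeta$.

Call $(I,a,n)$ \emph{admissible} if $I\subset A_n$ is a nonempty open interval, $a$ is an
endpoint of $I$, and $\delta^{(n)}=0$ for $t=a$. The triple $((0,t_0),0,0)$ is admissible.
For an admissible triple, the orbit for $t=a$ is frozen from step $n$ on at a point $(z,z)$
with $h(z)>0$. By $(\ast)$, for each $n'$ all points of $I$ close enough to $a$ lie in
$A_{n'}$. If $I\subset A_{n'}$ for every $n'$, we are done. Otherwise choose $n'>n$ with
$I\not\subset A_{n'}$, and let $I'$ be the component of $I\cap A_{n'}$ with endpoint $a$. Its
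other endpoint $a'$ lies in $I$ and in $\overline{A_{n'}}\setminus A_{n'}$. Hence
$\delta^{(n')}=0$ for $t=a'$, and $(I',a',n')$ is admissible.

The next interval $I''$ in this construction has one endpoint at $a'$ and the other in $I'$,
so its closure is contained in $I$. If the construction never stops, the intervals therefore
have a common point by compactness. This point lies in every $A_n$.
\end{proof}

\subsection{Convergence Threshold for $p>2$}

For $p>2$ we take $\phi(\xi)=\xi^p$, the only choice listed in \cite{shi} for which
$\phi'(\xi)/\xi^{p-1}$ is bounded. The weights $M_{ij}=pw_{ij}^{p/2}r_{ij}^{p-2}$ are now
continuous, so no tie rule is needed. In this range a lower bound on $\mu$ is necessary.

\begin{thm}[Threshold on $\mu$]\label{thm:large}
Let $p>2$ and $\phi(\xi)=\xi^p$. Put $R=\max_e\sqrt{w_e}\cdot\max_{i,j}\|y_i-y_j\|$ and
$\mu_0=p(p-1)R^{p-2}$, and consider the plain iteration.
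\begin{itemize}
\item[(a)] If $\mu>\mu_0$ and $u^{(0)}\in\mathcal H^N$, then
\[
\cL(u^{(k)})-\cL^*\le\Big(1-\frac49\Big(1-\frac{\mu_0}\mu\Big)\Big)^k\big(\cL(u^{(0)})-\cL^*\big).
\]
\item[(b)] For every $p>2$ and $R>0$ there are $\mu>\mu_0/5$ and $u^{(0)}\in\mathcal H^2$ for
which the iterates on a single unweighted edge do not converge.
\end{itemize}
\end{thm}

\begin{proof}
(a) The iterates stay in the convex set $\mathcal H^N$. On the ball $\sqrt{w_e}\|x\|\le R$,
the Hessian of $x\mapsto w_e^{p/2}\|x\|^p$ has norm at most $\mu_0w_e$. Taylor's theorem and
\eqref{eq:inner} give
\[
\cL(u')-\cL(u)\le\langle g,\Delta\rangle+\frac{\mu_0}2\sum_ew_e\|\Delta_i-\Delta_j\|^2
+\mu\|\Delta\|_D^2\le-(\mu-\mu_0)\|\Delta\|_D^2 .
\]
Also $M_e\le pR^{p-2}w_e\le\mu w_e$, so $\beta(u)\ge2/3$. Now apply \eqref{eq:PL}, whose proof
used only the convexity of $\phi$.

(b) Take $c=1$ and $y_1-y_2=R$. With $M=p|\delta|^{p-2}$, the difference $\delta=u_1-u_2$
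evolves by
\[
\delta'=\chi(\delta)=\frac{2\mu R-M\delta}{2\mu+M}.
\]
For $\mu=\mu_1:=\frac p2R^{p-2}$ we have $\chi(R)=0$ and $\chi(0)=R$, so the orbit of $y$ does
not converge.

Next let $\mu<\mu_2:=p(p-2)R^{p-2}/\mathrm e$. The unique fixed point of $\chi$ satisfies
$\delta=\mu R/(\mu+M)$, and there $\chi'=1-\frac{2(p-1)M+2\mu}{M+2\mu}$. If $\mu\ge(p-2)M$
held at this point, then $\delta\ge\frac{p-2}{p-1}R$, and so
$\mu\ge p(p-2)\big(\frac{p-2}{p-1}R\big)^{p-2}\ge\mu_2$. Hence $\mu<(p-2)M$, which means
$\chi'<-1$. An orbit can therefore converge only by landing exactly on the fixed point. The map
$\chi$ is analytic and non-constant on each open half-line, so its fibers are countable. Thus
only countably many values of $\delta^{(0)}$ lead to convergence. Finally,
$\mu_0=2\mu_1+\mathrm e\mu_2<5\max(\mu_1,\mu_2)$.
\end{proof}

\begin{rem}\label{rem:saito}
On a single edge, the iteration of \cite{saito} agrees with the plain iteration after a
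rescaling of $\mu$. The orbit of period two above, with $y=(1,-1)$, shows that the convergence
statement of \cite[Theorem~10]{saito} needs a restriction on $\mu$ when $p>2$.
\end{rem}

\subsection{Proposed Model with Random Relaxation}\label{sec:random}

By \eqref{eq:close}, a stalled node must repeatedly land much closer to a neighbor than the
distance it still has to travel. Independent step lengths destroy this coordination. We define
\textbf{pL-UFG-RR} as the iteration \eqref{eq:iter} in which the $\tau_i^{(k)}$ are independent
and uniform on $[\frac12,1]$. It uses the same objective, weights and messages as pL-UFG, and
has no smoothing parameter.

\begin{thm}[Convergence of pL-UFG-RR]\label{thm:random}
Let $1<p<2$ and assume (A1) and (A2). For every graph, every $c\ge1$, every $\mu>0$ and all
$y$ and $u^{(0)}$, the iterates of pL-UFG-RR converge to $u^*$ almost surely. If $u^*$ is
tie-free, which holds for Lebesgue almost every $y$, then almost surely
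\[
\limsup_{k\to\infty}\big(\cL(u^{(k)})-\cL^*\big)^{1/k}\le1-\beta(u^*)^2/4 .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:strong} every realization converges to some $\bar u$. For a node $i$, put
$\rho_k=\min_{j\sim i}r_{ij}^{(k)}$ and $\ell_k=\|g_i^{(k)}\|/m_i^{(k)}$. If $g_i(\bar u)\ne0$,
then the iterates are eventually tie-free and $m_i^{(k)}\to\infty$. By \eqref{eq:heavy},
$\rho_k\to0$, and there is a rational $\theta>0$ with $\ell_k\ge\theta\rho_k^\gamma$ for all
large $k$. For each $\theta$ choose $\bar\rho>0$ with
\[
\frac{8N\bar\rho^{\,p-1}}{\theta(1-2^{1-p})}\le\frac12 .
\]
It suffices to show, for all $i$, $\theta$ and $k_0$, that the event
\[
\Omega=\big\{\text{for all }k\ge k_0:\ u^{(k)}\text{ is tie-free},\ \rho_k\le\bar\rho,\
\ell_k\ge\theta\rho_k^\gamma\big\}
\]
has probability zero.

Let $\mathcal F_k$ be generated by the factors used to compute $u^{(k)}$. Suppose that
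$u^{(k)}$ is tie-free and $\ell_k>0$. Conditionally on $\mathcal F_k$ and on the factors
$\tau_j^{(k)}$ with $j\ne i$, the new positions of the neighbors of $i$ are fixed, and
$u_i^{(k+1)}$ is uniform on a segment of length $\ell_k/2$. A ball of radius $x$ covers length
at most $2x$ of this segment. Hence
\begin{equation}\label{eq:anti}
\mathbb P(\rho_{k+1}<x\mid\mathcal F_k)\le4Nx/\ell_k .
\end{equation}
Fix $k\ge k_0$ and put $x_n=2^n\rho_k$. On $\Omega$ there is a first $n\ge0$ with
$\rho_{k+n+1}<x_{n+1}$. For this $n$ we have $x_n\le\rho_{k+n}\le\bar\rho$ and
$\ell_{k+n}\ge\theta x_n^\gamma$. Applying \eqref{eq:anti} at step $k+n$ and summing over $n$,
\[
\mathbb P(\Omega\mid\mathcal F_k)\le\sum_{n:\,x_n\le\bar\rho}\frac{8Nx_n^{p-1}}\theta\le\frac12 .
\]
By L\'evy's zero-one law, the left side tends almost surely to the indicator of $\Omega$ as
$k\to\infty$. Thus $\mathbb P(\Omega)=0$.

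If $u^*$ is tie-free, then $\beta(u^{(k)})\to\beta(u^*)$, and \eqref{eq:contract} gives the
rate. Finally, fix a nonempty set $T$ of edges. The points whose set of tied edges is exactly
$T$ form a relatively open subset of a proper linear subspace of $\R^{N\times c}$. On this
subset, the equation $g(u^*)=0$ expresses $y$ as a $C^1$ function of $u^*$. Its image has
measure zero, and there are finitely many sets $T$.
\end{proof}

\section{Limitations and Future Studies}\label{sec:limit}

Our analysis is theoretical and makes no claim about classification accuracy. For $p=1$ we
prove descent at tie-free steps, and convergence only under the condition of
Corollary~\ref{cor:mu}. For the non-convex logarithmic $\phi$ we prove only descent. Functions
$\phi$ that violate (A1) are not treated, except for $\xi^p$ with $p>2$.

Theorem~\ref{thm:exact} requires $c\ge N-1$, while the open set in
Theorem~\ref{thm:stall}(a) has $c=1$. We do not know whether the plain iteration reaches $u^*$
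for almost every input when $2\le c<N-1$, or when $c=1$ and $3/2\le p<2$.
Theorem~\ref{thm:random} covers these cases for pL-UFG-RR only. The rates in
Theorems~\ref{thm:exact} and~\ref{thm:random} are asymptotic, and it would be useful to bound
the time that an orbit spends near ties.

\section{Concluding Remarks}\label{sec:conclusion}

For $1<p<2$, the pL-UFG iteration converges without any restriction on $\mu$. Its limit is the
output of the implicit layer when the normalized features are affinely independent and the
iteration starts at the input, but not in general. Random relaxation removes this failure for
every input. For $p>2$ a large $\mu$ is needed in the worst case, and the right order is
$p(p-1)R^{p-2}$. Since $\mathbf Y$ was arbitrary, these conclusions do not depend on the
framelet and apply equally to the networks of \cite{fu}.

\end{document}
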